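# Estimating Spanning Tree, Matching and Facility Location Costs over Data Streams by Random Labels

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A dynamic geometric stream is a sequence of operations ADD($x$) and REMOVE($x$) acting on an initially empty set $P\subseteq U=\{1,\dots,\Delta\}^d$. An algorithm reads the stream once, in far less memory than $P$ would occupy, and then estimates the optimum OPT of a problem on $P$. Indyk [9] introduced this model and studied, among others, the following problems. Lengths are measured in any $l_p$ norm, $1\le p\le\infty$.

- Minimum Spanning Tree (MST): connect $P$ by a tree of least total length.
- Minimum Weight Matching (MWM): for even $|P|$, pair up the points at least total length.
- Facility location: given $f>0$, minimize $f|F|+\sum_{x\in P}\min_{y\in F}\|x-y\|_p$ over $F\subseteq P$.

The leading result of [9], its Theorem 1, is an $O(d\log\Delta)$-approximation of the MST weight in $O(d\log^2\Delta)$ bits. That paper assumes throughout that the points are distinct and that $\log n=O(\log\Delta)$, where $n$ bounds $|P|$.

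**Our results.** We give a short proof of this theorem that uses neither a tree embedding nor a streaming subroutine. The whole proof is in Sections 2 and 3.1. One further lemma removes the assumption on $n$ and lowers the space to $O(d\log\Delta)$ bits, the size of a constant number of points. The same argument proves Theorems 2 and 3 of [9] with better bounds. We do not treat the $k$-median or bi-chromatic matching results of [9].

| Problem | Factor in [9] | Bits in [9] | Factor here | Bits here |
|---|---|---|---|---|
| MST | $O(d\log\Delta)$ | $O(d\log^2\Delta)$ | $O(d\log\Delta)$ | $O(d\log\Delta)$ |
| Matching | $O(d\log\Delta)$ | $O(d\log^2\Delta\log\log\Delta)$ | $O(d\log\Delta)$ | $O(d\log\Delta)$ |
| Facility location | $O(d\log^2\Delta)$ | $O(d^2\log^2\Delta)$ | $O(d\log\Delta)$ | $O(d\log\Delta)$ |

In all our results the points of $P$ are distinct, only present points are removed, and the stream is fixed independently of the algorithm's coins. An *$a$-approximation* is an output that lies in $[\mathrm{OPT},a\cdot\mathrm{OPT}]$ with probability at least $0.9$. The space bounds include all random bits, and each operation takes $(d+\log\Delta)^{O(1)}$ time.

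**Our techniques.** The known proof embeds $P$ into a random tree built from shifted grids. It bounds the distortion, converts the tree to a spanning tree, and writes its weight in terms of the numbers of non-empty cells. It then runs, for each grid, a distinct-elements sketch that supports deletions. All these sketches must succeed together, and the grids in which $P$ occupies a single cell must be left out of the sum.

We keep the shifted grids, but never estimate how many cells of a grid are occupied. A cell of side $w$ gets a random integer label of about $w/u$, where $u$ is uniform in $(0,1]$. A point gets the XOR of the labels of its cells. *The estimate is given by the highest bit on which the labels of the points disagree.*

This works because the largest label in a family of cells is comparable to the sum of their side lengths, over all scales at once. Cells containing all of $P$ cause no disagreement, so they drop out without special treatment. For matching the algorithm is shorter still: XOR the labels of all the points, and read the result as a number.

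**Previous work.** The simplest earlier proof we know is that of [9], as streamlined in Krauthgamer's lecture notes [10]. Later algorithms obtain better factors by longer arguments; see [8, 4, 5] for MST and [6] for facility location. An improvement of the facility location factor by $\log\Delta$ was announced in [9] without proof.

Our ingredients have well-known sources. The grids, and the statistics behind Claims 1–3, come from [9], and Lemma 1 is the usual calculation for a shifted grid. Estimating a count from an extreme hash value is the Flajolet–Martin idea, analyzed under pairwise independence in [2]. The weighted form $w/u$ is used in priority sampling [7] and precision sampling [3]. The "exactly one" calculation in Lemma 2 is the isolation argument of [13]. Parities of random samples come from [11], and Lemma 3 uses the powering construction of [1]. The closest sketch is that of Pagh and Stausholm [12], who combine parities with weight-proportional sampling to estimate a weighted Hamming norm, using fully random hash functions. Our contribution is to combine all scales in one label per point, and to analyze these labels directly.

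## 2. PRELIMINARIES

By rounding up, assume $\Delta=2^L$ with $L\ge1$. Put $D=d^{1/p}$, so that $\|x\|_p\le D\|x\|_\infty$ and $\|x\|_1\le(d/D)\|x\|_p$. We write $\oplus$ for the bitwise XOR of non-negative integers.

**Cells.** Choose $v$ uniformly from $\{0,\dots,\Delta-1\}^d$. For $0\le i<L$, the level-$i$ *cell* of $x\in U$ is
$$c_i(x)=\big(i,\ \lfloor (x+v)/2^i\rfloor\big),$$
with the floor taken in each coordinate. We say that this cell contains $x$, and give it the *weight* $w=2^i$. A level-0 cell contains a single point. The *parent* of a level-$i$ cell $c$ is the level-$(i+1)$ cell containing it, or $U$ if $i=L-1$. In both cases the parent has diameter at most $2Dw(c)$.

A cell *cuts* an edge if it contains exactly one of its endpoints.

LEMMA 1. *Fix a set of edges on $U$ of total length $\ell$. The cells that cut at least one of them have expected total weight at most $2L(d/D)\ell$.*

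**Proof:** At level $i$, coordinate $k$ separates $x$ from $y$ with probability at most $|x_k-y_k|/2^i$. Hence
$$\Pr[c_i(x)\ne c_i(y)]\le (d/D)\|x-y\|_p/2^i.\tag{1}$$
In this event two cells of level $i$, each of weight $2^i$, cut the edge $xy$. Otherwise none does. Sum over levels and edges. □

**Labels.** Let $q=2^{6dL}$. A *key* is an object with a name of $6dL$ bits and an integer weight between $1$ and $\Delta$. Until Section 5, the keys are just the cells. View the names as elements of $GF(q)$, and let $h(a)=\alpha a+\beta$ for independent uniform $\alpha,\beta\in GF(q)$. Read $h(a)$ as an integer in $\{1,\dots,q\}$. These values are uniform and pairwise independent. The *label* of the key $a$ is the $O(dL)$-bit integer
$$\lambda(a)=\lfloor q\,w(a)/h(a)\rfloor .$$

An integer $Z\ge0$ *tracks* a set $A$ of keys if, in each bit position,

- $Z$ has a 0 whenever no key of $A$ has a 1 there in its label, and
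- $Z$ has a 1 whenever exactly one key of $A$ does.

LEMMA 2. *Fix a set $A$ of keys of total weight $W\le q/4$, and suppose that $Z=Z(h)$ always tracks $A$. Then*
$$\Pr[Z\ge2W]\ge 3/16\qquad\text{and}\qquad\Pr[Z>s]\le 2W/s\quad\text{for all }s>0.$$

**Proof:** If $A$ is empty then $Z=0$, so assume it is not. The leading bit of a nonzero $Z$ occurs in some label. So $Z>s$ forces $\lambda(a)>s/2$ for some $a\in A$. For each $a$ this has probability at most $2w(a)/s$, which gives the second bound.

For the first, let $t$ be the power of two with $2W\le t<4W$. Since $t$ divides $q$, the event $\lambda(a)\ge t$ has probability exactly $w(a)/t$. These probabilities sum to $\mu=W/t\in(1/4,1/2]$. By pairwise independence, exactly one of the events occurs with probability at least
$$\sum_{a\in A}\frac{w(a)}t\Big(1-\sum_{b\in A\setminus\{a\}}\frac{w(b)}t\Big)\ge\mu(1-\mu)\ge\frac3{16}.$$
In that case the leading bit of the large label occurs in no other label, so $Z\ge t$. □

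In every application each point contributes at most one key of weight $2^i$ for each $i<L$. Thus $W\le\Delta^{d+1}\le q/4$ always holds.

**Repetition.** Call $X$ a *rough estimate* if, for absolute constants $\gamma,C>0$,
$$\Pr[X\ge \mathrm{OPT}]\ge\gamma\qquad\text{and}\qquad\Pr[X>s\cdot \mathrm{OPT}]\le CdL/s\quad\text{for all }s>0 .$$
The maximum of $k=\lceil3/\gamma\rceil$ independent copies lies between $\mathrm{OPT}$ and $20kCdL\cdot\mathrm{OPT}$ with probability at least $1-e^{-3}-1/20>0.9$. So a rough estimate gives an $O(d\log\Delta)$-approximation, at the price of a constant factor in space.

## 3. MINIMUM SPANNING TREE

We first prove the theorem of [9], and then reduce the space.

### 3.1 The algorithm

Give each point the label
$$\varphi(x)=\lambda(c_0(x))\oplus\dots\oplus\lambda(c_{L-1}(x)).$$
Maintain $|P|$ and, for each bit position $j$, the number $N_j$ of points of $P$ whose label has a 1 in that position. These counters are updated in the obvious way under ADD and REMOVE. Output $DZ$, where
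$$Z=\sum_{j:\ 0<N_j<|P|}2^j .$$
Thus $Z$ has a 1 exactly where the labels of the points disagree.

**Analysis.** If $|P|\le1$, then $Z=0=\mathrm{OPT}$. So let $|P|\ge2$. Call a cell *splitting* if it contains some but not all of $P$, and let $W$ be the total weight of the splitting cells.

CLAIM 1. *For every shift, $\mathrm{OPT}\le2DW$. Moreover, $E[W]\le2L(d/D)\,\mathrm{OPT}$.*

**Proof:** Order $P$ arbitrarily. For each point $x$ except the first, let $c$ be the highest-level cell in which $x$ is the earliest point of $P$. This cell misses the first point, so it is splitting. Its parent contains a point earlier than $x$. Join $x$ to that point, by an edge of length at most $2Dw(c)$. These edges form a spanning tree, and different points use different cells. This proves the first bound.

Every splitting cell cuts an edge of the optimal tree, so the second bound follows from Lemma 1. □

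Next, $Z$ tracks the splitting cells. To see this, fix a bit position. A non-splitting cell contributes equally to the labels of all points of $P$. So if no splitting cell has a 1 in this position, all points agree there. If exactly one has, the points inside it disagree with the points outside it.

Apply Lemma 2 for each fixed shift, and average over the shifts. By Claim 1,
$$\Pr[DZ\ge \mathrm{OPT}]\ge\frac3{16},\qquad \Pr[DZ>s\cdot \mathrm{OPT}]\le\frac{2D\,E[W]}{s\cdot \mathrm{OPT}}\le\frac{4dL}s.\tag{2}$$
So $DZ$ is a rough estimate. We store $O(dL)$ bits for $v,\alpha,\beta$, and $O(dL)$ counters of $O(\log n)$ bits each. This completes the proof of the following.

THEOREM 1. *Under any $l_p$ norm, the MST weight of a dynamic set of at most $n$ points of $\{1,\dots,\Delta\}^d$ has a streaming $O(d\log\Delta)$-approximation in $O(d\log\Delta\log n)$ bits. Under the assumption $\log n=O(\log\Delta)$ of [9], this is $O(d\log^2\Delta)$ bits.*

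### 3.2 Replacing the counters by bits

The counters serve only to detect disagreement. Parities over a random subset can do this as well.

LEMMA 3. *There is a random set $S\subseteq U$, described by $O(dL)$ bits, with the following property. For any non-empty $A,B\subseteq U$, possibly equal, both $|A\cap S|$ and $|B\cap S|$ are odd with probability at least $1/8$.*

**Proof:** Number the points by $e(x)\in\{1,\dots,\Delta^d\}$. Choose $y,z\in GF(q)$ independently and uniformly, and view field elements as vectors over $GF(2)$. Put $x$ in $S$ if $\langle y,z^{e(x)}\rangle=1$.

The parity of $|A\cap S|$ is $\langle y,\sum_{x\in A}z^{e(x)}\rangle$, and likewise for $B$. The two sums are nonzero polynomials in $z$ of degree at most $\Delta^d$. So both take nonzero values with probability at least $1-2\Delta^d/q\ge1/2$. Two nonzero vectors over $GF(2)$ are equal or linearly independent. In either case both have inner product 1 with $y$ with probability at least $1/4$. □

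Choose $S$ independently of $v$ and $h$. Maintain only the word $\bigoplus_{x\in P\cap S}\varphi(x)$ and the parity of $|P\cap S|$. (ADD and REMOVE are now the same operation.) Let $Z'$ be this word if $|P\cap S|$ is even, and 0 otherwise.

In a position where all labels agree, $Z'$ has a 0. Hence $Z'\le Z$. If $Z>0$, the leading position of $Z$ divides $P$ into two non-empty classes. With probability at least $1/8$, each class has an odd number of points in $S$. Then $|P\cap S|$ is even and $Z'$ has a 1 in this position, so $2Z'\ge Z$. By (2), $2DZ'$ is a rough estimate.

THEOREM 2. *Under any $l_p$ norm, the MST weight of a dynamic set of distinct points of $\{1,\dots,\Delta\}^d$ has a streaming $O(d\log\Delta)$-approximation in $O(d\log\Delta)$ bits, for any number of points.*

## 4. MATCHING

For matching we maintain the single word $Z=\bigoplus_{x\in P}\varphi(x)$, and output $DZ$. This is exact if $P$ is empty, so assume that $|P|$ is positive and even.

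Call a cell *odd* if it contains an odd number of points of $P$, and let $W$ be the total weight of the odd cells. The labels of all other cells cancel. So $Z$ is the XOR of the labels of the odd cells, and it tracks them.

CLAIM 2. *For every shift, $\mathrm{OPT}\le DW$. Moreover, $E[W]\le2L(d/D)\,\mathrm{OPT}$.*

**Proof:** Process the cells by increasing level, and finally $U$. In each, pair up as many of the still unmatched points as possible. A cell leaves one point unmatched if it is odd, and none otherwise. So each pair consists of the points left by two odd cells of the same level $i$ with a common parent. Its length is at most $2D\cdot2^i$, which is $D$ times their combined weight. No cell is used twice, and the first bound follows.

Every odd cell cuts an edge of the optimal matching, so Lemma 1 gives the second bound. □

Lemma 2 now yields (2) exactly as before.

THEOREM 3. *Under any $l_p$ norm, the MWM weight of a dynamic set of distinct points of $\{1,\dots,\Delta\}^d$, of even size when queried, has a streaming $O(d\log\Delta)$-approximation in $O(d\log\Delta)$ bits.*

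## 5. FACILITY LOCATION

For facility location we divide each cell into random buckets, and label the buckets.

We first dispose of the extreme cases, using an $O(dL)$-bit counter for $|P|$. If $P$ is empty or $f\le1$, then $\mathrm{OPT}=f|P|$. If $P$ is non-empty and $f\ge d\Delta^{d+1}$, then $f\le\mathrm{OPT}\le2f$. In the remaining case we round $f$ down to a power of two, which changes OPT by a factor of at most 2.

We use only the levels $i<L$ with $2^i\le f$. Let $n_c$ be the number of points of $P$ in the cell $c$, and put
$$Q=\sum_c\min\big(w(c)\,n_c,\ f\big),$$
where the sum is over the cells of these levels.

CLAIM 3. *For every shift, $\mathrm{OPT}\le f+2DQ$. Moreover, $E[Q]\le L(d/D)\,\mathrm{OPT}$.*

**Proof:** Call a cell of a used level *heavy* if $w(c)n_c\ge f$, and *light* otherwise. Open one facility at an arbitrary point of $P$. Open one more at a point of $P$ in each heavy cell, paid for by that cell's term of $Q$.

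If $x\in P$ is not a facility, then $c_0(x)$ is light. Let $c$ be the highest-level light cell containing $x$. Since $w(c)<f$, the parent of $c$ is either $U$ or a cell of a used level, which must then be heavy. Either way the parent contains a facility. So $x$ pays at most $2Dw(c)$, which is $2D$ times its share of the term $w(c)n_c$. This proves the first bound.

For the second, let $F$ be optimal and fix a level $i$. The cells meeting $F$ contribute at most $f|F|$. The others contribute at most $2^i$ for each point that is separated from its nearest facility. By (1), the expected contribution of the level is at most $(d/D)\,\mathrm{OPT}$. □

Let $g:U\to\{1,\dots,q\}$ be a new, independent hash function of the same form as $h$. At each used level $i$, put $B_i=f/2^i$, and give the point $x$ the key
$$\big(c_i(x),\ g(x)\bmod B_i\big),\qquad\text{of weight }2^i.$$
Each of the two components fits in $3dL$ bits, and $B_i$ divides $q$. Let $A$ be the set of all keys of points of $P$, and let $W$ be its total weight.

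CLAIM 4. *For every shift, $W\le Q$ always, and $\Pr_g[W\ge Q/4]\ge1/3$.*

**Proof:** A level-$i$ cell $c$ contributes $2^ik$ to $Q$, where $k=\min(n_c,B_i)$. It gives rise to at most $k$ keys, so $W\le Q$. Among $k$ fixed points of $P$ in $c$, the expected number of pairs with equal keys is $\binom k2/B_i\le k/2$. So the expected number of distinct keys is at least $k/2$. Hence $E_g[Q-W]\le Q/2$, and Markov's inequality gives $\Pr_g[Q-W>3Q/4]\le2/3$. □

Let $\psi(x)$ be the XOR of the labels of the keys of $x$. The algorithm maintains $Z'=\bigoplus_{x\in P\cap S}\psi(x)$, for an independent set $S$ as in Lemma 3. It outputs $X=f+8DZ'$.

For the analysis, let $Z$ be the bitwise OR of $\psi(x)$ over $x\in P$. Then $Z$ tracks $A$, and $Z'\le Z$. If $Z>0$, apply Lemma 3 to the set of points whose label has a 1 in the leading position of $Z$. This shows that $2Z'\ge Z$ with probability at least $1/8$.

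Now expose $g$, $h$ and $S$ in turn. With probability at least $\frac13\cdot\frac3{16}\cdot\frac18$ we have $2Z'\ge Z\ge2W\ge Q/2$. In that case $X\ge\mathrm{OPT}$ by Claim 3. On the other hand, $f\le\mathrm{OPT}$, so for $s\ge2$ Lemma 2 gives
$$\Pr[X>s\cdot \mathrm{OPT}]\le\Pr\Big[Z>\frac{s\cdot \mathrm{OPT}}{16D}\Big]\le\frac{32D\,E[Q]}{s\cdot \mathrm{OPT}}\le\frac{32dL}s .$$
For $s<2$ the bound $32dL/s$ is trivial. So $X$ is a rough estimate.

THEOREM 4. *Under any $l_p$ norm and for any given $f>0$, the facility location cost of a dynamic set of distinct points of $\{1,\dots,\Delta\}^d$ has a streaming $O(d\log\Delta)$-approximation in $O(d\log\Delta)$ bits.*
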